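\documentclass[12pt]{amsart}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diam}{diam}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title[Error bounds and the spectral gap on manifolds]{Error bounds, the
spectral gap and convergence of gradient projection for families of
problems on manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study problems $\min_{x\in S}f_a(x)$ on a compact analytic manifold,
where $f_a$ depends analytically on data $a$ and variations of the data can
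tilt and locally convexify the function. We prove an alternative. Either the
tangent error bound fails on a whole hypersurface of data, or it holds for
all data with a constant comparable to the spectral gap, the least modulus
of a nonzero Hessian eigenvalue at a stationary point. A third order test
decides between the two cases. In the second case the Davis--Kahan and Weyl
inequalities extend from symmetric matrices to the family, and the gradient
projection algorithm finds an $\varepsilon$-stationary point from any start
in $O(\gap^{-1}\ln\varepsilon^{-1})$ steps, uniformly on compact sets of
data. For linear and nearest point problems on a proximally smooth manifold
we obtain explicit constants that do not involve the dimension. A similar
test characterizes families without spurious local minima.
\end{abstract}

\maketitle

\section{Introduction}

Let $S\subset\R^n$ be a compact manifold and let $\Omega$ be the set of all
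stationary points of a function $f$ on $S$. As a substitute for convexity,
Balashov and Tremba \cite{BT} introduced the \emph{tangent error bound}
(tEB)
\begin{equation}\label{eq:tEB}
\mu\,\rho(x,\Omega)\le\|P_{T_x}f'(x)\|,\qquad\forall x\in S,
\end{equation}
where $\mu>0$ and $\rho$ is the distance. They used it to determine when the
gradient projection algorithm (GPA) can be switched to the Newton method,
and proved it for every nondegenerate problem. Their constant $\mu$ comes
from compactness. In general it cannot be estimated by the Hessians at
stationary points, since the gradient may be very small far from $\Omega$.

Their two examples behave much better. For the function $\tr(X^TAXB)$ on the
Stiefel manifold the tEB holds for \emph{all} symmetric $A$ and $B$,
degenerate or not \cite{LWS}. For a quadratic form on the sphere one can
take for $\mu$ the least distance between eigenvalues \cite[Lemma 2]{BT},
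which is a residual bound of Davis--Kahan type \cite{DK}. Both proofs use
the matrix structure, and both properties are lost when linear terms are
allowed, cf.\ \cite{Gao}.

This suggests three questions about a general family of problems
\begin{equation}\label{eq:main}
\min_{x\in S}f_a(x),\qquad a\in\A\subset\R^N.
\end{equation}
\begin{itemize}
\item[(i)] When does the tEB hold for all data $a$?
\item[(ii)] How large is $\mu$ in this case, and how many steps does the GPA
need?
\item[(iii)] When is the limit of the GPA a global minimizer?
\end{itemize}
We answer them for analytic families whose data are sufficiently rich
(Definition~\ref{def:regular} and, for (iii), condition (R3)). The
dependence on $a$ may be nonlinear, and no symmetry is assumed.

The only obstruction in (i) is a \emph{fold}, a stationary point of the form
$u^3\pm z_1^2\pm\dots\pm z_{d-1}^2$. Our main result is the answer to (ii):
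\emph{if each problem of the family satisfies the tEB with some constant,
then the best constant is comparable to the spectral gap}. The family then
obeys the basic estimates known for the symmetric eigenvalue problem. In
particular, for a problem with condition number $\sigma_0$ the GPA reaches
the Newton phase in $O(\sigma_0\ln\sigma_0)$ steps. The estimate of
\cite{BT} gives $O(\sigma_0^4)$ even with the best $\mu$. The only
obstruction in (iii) is a fold with positive semidefinite Hessian.

Let us describe the closest earlier work. For a single function, the local
error bound near minimizers is equivalent to the Morse--Bott property, and
the constants agree up to an arbitrarily small loss \cite{RB}. The
neighborhood there depends on the function, so this does not control the
global constant in \eqref{eq:tEB}. For the particular family $\|x-a\|^2$ the
qualitative side of our questions belongs to the theory of taut
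submanifolds. Ozawa \cite{Ozawa} and Wiesendorf \cite{W14} proved that $S$
is taut exactly when all these functions are Morse--Bott. Absence of folds
is then the Dupin condition, and its sufficiency for tautness is a recent
theorem of Wiesendorf \cite{W26}. Thus for that family the answer to (i) is
known, even for smooth $S$, and so is the absence of spurious minima when
there are no folds at all. To our knowledge, the estimates below are new
for general taut manifolds as well.

The main tool is a normal form of $f_a$ along analytic arcs of data. It is a
nonlinear counterpart of Rellich's theorem, and its proof is modelled on
Kato's reduction process \cite[Ch.~II]{Kato}. A first step of such a
reduction for taut submanifolds appears in \cite{Chi}. The passage from arcs
to uniform estimates was used for eigenvalues by Kurdyka and Paunescu
\cite{KP}. The closed curves of stationary points used for (iii) are adapted
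from Thorbergsson \cite{Th}.

Section~\ref{sec:basics} contains the definitions and two facts about the
GPA. The theorems and examples are stated in section~\ref{sec:main}. All
proofs are in the Appendix.

\section{Basic notation and methods}\label{sec:basics}

Throughout, $S\subset\R^n$ is a compact connected real analytic manifold of
dimension $d\ge1$ without boundary. The set $\A\subset\R^N$ is open, and
$f_a(x)$ is real analytic on $\A\times U$, where $U$ is a neighborhood of
$S$. We write $T_x$ for the tangent subspace, $P_Q$ for the metric
projection onto $Q$, and $\grad f(x)=P_{T_x}f'(x)$.

The set $S$ is proximally smooth with some constant $R>0$, that is, $P_S$ is
single valued at distance less than $R$ from $S$. The second fundamental
form then satisfies $\|\mathrm{II}(v,v)\|\le\|v\|^2/R$
\cite[Proposition 6.1]{NSW}.

\subsection{Stationary points and folds}

Put $\Omega_a=\{x\in S:\grad f_a(x)=0\}$. For $x\in\Omega_a$ denote by $H$
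and $D$ the second and third covariant derivatives of $f_a|_S$ at $x$. Both
forms are symmetric, and we also regard $H$ as an operator on $T_x$. If
$v\in\ker H$, then $D(v,v,v)$ is the third derivative of $f_a$ along
\emph{any} curve in $S$ with initial velocity $v$. Hence the following
notions do not depend on the metric.

\begin{definition}
A stationary point is a \emph{fold} if $\ker H$ is spanned by one vector
$v\ne0$ and $D(v,v,v)\ne0$. A function is \emph{Morse--Bott} near a
stationary point if its stationary set is there a submanifold with tangent
spaces $\ker H$.
\end{definition}

Let $\sigma(a)$ be the least modulus of an eigenvalue of $H$ over all
$x\in\Omega_a$. The problem is \emph{nondegenerate} if $\sigma(a)>0$. Let
$\gap(a)$ be the infimum of the moduli of the \emph{nonzero} eigenvalues; we
put $\gap(a)=1$ if there are none. For a nondegenerate problem
$\gap(a)=\sigma(a)$.

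\begin{definition}\label{def:regular}
Let $x\in\Omega_a$ and $\dot f_e=\frac{d}{dt}f_{a+te}|_{t=0}$. The family is
\emph{regular at} $(a,x)$ if
\begin{itemize}
\item[(R1)] the map $\R^N\ni e\mapsto\grad\dot f_e(x)\in T_x$ is onto;
\item[(R2)] for some $e$ the point $x$ is stationary for $\dot f_e|_S$ with
positive definite Hessian.
\end{itemize}
It is \emph{regular} if this holds for all $a\in\A$ and $x\in\Omega_a$.
\end{definition}

Together (R1) and (R2) form an open condition. They hold whenever the data
include $\alpha\in\R$ and $b\in\R^n$ through a summand
\begin{equation}\label{eq:iso}
\tfrac{\alpha}{2}\|x\|^2+(b,x).
\end{equation}
They also hold for quadratic forms on the sphere, and for linear functions
on any manifold contained in a sphere.

\subsection{The gradient projection algorithm}

The GPA is the iteration
\[
x_{k+1}=\Psi(x_k),\qquad\Psi(x)=P_S(x-\gamma f_a'(x)).
\]

\begin{lemma}\label{lem:gpa}
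For a compact set $K\subset\A$ there is $\gamma_0>0$ such that for $a\in K$
and $0<\gamma\le\gamma_0$ the map $\Psi:S\to S$ is a local diffeomorphism
and
\begin{equation}\label{eq:descent}
f_a(\Psi(x))\le f_a(x)-\tfrac\gamma2\|\grad f_a(x)\|^2,\qquad
\|\Psi(x)-x\|\le2\gamma\|\grad f_a(x)\|.
\end{equation}
At $x\in\Omega_a$ the eigenvalues of $\Psi'(x)$ are positive. The number of
those equal to $1$ is $\dim\ker H$, and the number of those greater than $1$
is the number of negative eigenvalues of $H$.
\end{lemma}

See section~\ref{sec:pf-gpa} for the proof.

\section{Main results}\label{sec:main}

\subsection{Error bounds for all data and the rate of the GPA}

\begin{theorem}\label{thm:main}
Let the family \eqref{eq:main} be regular.

\emph{I.} Suppose that some $f_a$ has a fold. Then there is an analytic
hypersurface in $\A$ such that for each of its points the tEB fails and,
for all small $\gamma$, the GPA has a sublinearly convergent trajectory.

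\emph{II.} Suppose that no $f_a$ has a fold. Then all $f_a$ are Morse--Bott,
and the degenerate data have codimension at least two. For each compact
convex $K\subset\A$ there are $M,\gamma_0>0$ such that for all $a\in K$:
\begin{itemize}
\item[(a)] for all $x\in S$,
\begin{align}
\gap(a)\,\rho(x,\Omega_a)&\le M\|\grad f_a(x)\|,\label{eq:eb}\\
\gap(a)\,\rho\big(f_a(x),f_a(\Omega_a)\big)&\le M\|\grad f_a(x)\|^2;
\label{eq:pl}
\end{align}
\item[(b)] for any $x_0\in S$, $0<\gamma\le\gamma_0$ and $\varepsilon>0$ the
GPA converges, and
\begin{equation}\label{eq:steps}
\#\{k:\|\grad f_a(x_k)\|>\varepsilon\}\le
\frac{M}{\gamma\gap(a)}\ln\Big(1+\frac1\varepsilon\Big);
\end{equation}
\item[(c)] $|\sigma(a)-\sigma(a')|\le M\|a-a'\|$ for all $a'\in K$.
\end{itemize}
\end{theorem}

The proof occupies sections~\ref{sec:pf-folds}--\ref{sec:pf-main}.

By part I, all conclusions of part II follow from the bare validity of the
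tEB for each $a$. Estimate \eqref{eq:eb} is sharp up to the factor $M$.
Indeed, leaving $\Omega_a$ along an eigenvector of $H$ with nonzero
eigenvalue, we see that the best constant $\mu(a)$ of a nonconstant $f_a$
satisfies
\[
\gap(a)/M\le\mu(a)\le\gap(a).
\]
Applied to $x\in\Omega_{a'}$, the estimate gives
$\rho(x,\Omega_a)=O(\|a-a'\|/\gap(a))$, an analogue of the Davis--Kahan
theorem. Statement (c) is an analogue of Weyl's inequality. The bound
\eqref{eq:steps} has the order known for the power method. It is not
asymptotic, and it holds however many saddle points the trajectory passes.

\begin{corollary}\label{cor:newton}
In case II let $S$ be given by equations with Jacobi matrix of full rank,
and let $a\in K$ be nondegenerate. As in \cite{BT}, let $\sigma_0$ bound the
norms of the inverse Hessians of the Lagrange function, in the variables
$[x,\lambda]$, at the stationary points. Then the tEB holds with
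$\mu=1/(M\sigma_0)$, and the switching condition $\|\grad f_a(x_k)\|\le C$
is met after at most $M\sigma_0\gamma^{-1}\ln(1+1/C)$ steps of the GPA.
\end{corollary}

With this $\mu$ the threshold $C$ of \cite[Theorem 3]{BT} has order
$\sigma_0^{-2}$. So the first phase of the combined algorithm takes
$O(\sigma_0\ln\sigma_0)$ steps instead of $O(C^{-2})=O(\sigma_0^4)$.

\begin{example}
Let $B$ have distinct nonzero eigenvalues. Then $X\mapsto XBX^T$ immerses
the Stiefel manifold $S_{n,k}$, $k<n$, into a sphere, so the family
$\tr(X^TAXB)$ with data $A=A^T$ is regular. By \cite{LWS} it belongs to case
II. The family of all quadratic polynomials on the unit circle belongs to
case I, since $x_2-x_1x_2$ has a fold at $(1,0)$.
\end{example}

\begin{example}\label{ex:grass}
Let $S$ be the Grassmann manifold of orthogonal projectors of rank $k$. A
linear function stationary at $X_0$ is invariant under conjugation by
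$2X_0-I$. This map acts on $T_{X_0}$ as $-1$, so $D=0$. Now consider the
trace ratio $f(X)=\tr(AX)/\tr(BX)$ with symmetric data $A$ and $B\succ0$.
The variations of $A$ by tangent matrices and by $I-X_0$ give (R1) and (R2).
Further, $f-f(X_0)$ is a linear function divided by a positive one, and such
a division creates no fold at a zero. Hence this nonlinear family belongs to
case II.
\end{example}

\begin{example}
Regularity cannot be dropped. Linear functions on the curve
$x_1^4+x_2^4=1$ satisfy (R1) and have no folds, but the tEB fails for
$f=x_1$. On the unit circle each function $f_a=ax_2^3+a^3x_2$, $a\in\R$,
satisfies the tEB, but $\gap(a)\ge3|a|$ and $\mu(a)\le|a|^3$ for $a\ne0$.
\end{example}

\subsection{Explicit constants on a proximally smooth manifold}

The constant $M$ depends on $S$, the family and $K$, and our proof does not
give its value. For the family \eqref{eq:iso}, which contains all linear and
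nearest point problems, we can reduce it to pointwise quantities. Let
$\theta(S)\in[0,\infty]$ be the least constant such that
\begin{equation}\label{eq:theta}
|D(w,w,w)|\le\theta(S)\,\|w\|^2\|Hw\|,\qquad w\in T_x,
\end{equation}
at every stationary point of every function \eqref{eq:iso}.

\begin{theorem}\label{thm:explicit}
All functions \eqref{eq:iso} satisfy the tEB on $S$ if and only if
$\theta(S)<\infty$. In this case put $\Lambda=1/R+2\theta(S)/3$. Then
$|\sigma(\alpha,b)-\sigma(\alpha,b')|\le\Lambda\|b-b'\|$, and for all
$a=(\alpha,b)$ and $x\in S$
\begin{equation}\label{eq:explicit}
\|\grad f_a(x)\|\ge\frac{\sigma(a)}{\Lambda}
\big(1-e^{-\Lambda\rho(x,\Omega_a)}\big)
\ge\frac{\sigma(a)\,\rho(x,\Omega_a)}{1+\Lambda\rho(x,\Omega_a)}.
\end{equation}
In particular, a nondegenerate problem satisfies the tEB with
$\mu=\sigma(a)/(1+\Lambda\diam S)$.
\end{theorem}

The proof is in section~\ref{sec:pf-explicit}.

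\begin{example}
For the Grassmann manifold $\theta=0$ by Example~\ref{ex:grass}. On the
Stiefel manifold $\|X\|$ is constant, and a linear function stationary at
$X$ equals $Y\mapsto\frac12\tr(L(Y-X)^T(Y-X))$ plus a constant, with
$L=L^T$. Write a unit tangent vector as $W=XE+F$, where $E^T=-E$ and
$X^TF=0$. The geodesic with velocity $W$ has acceleration $-XW^TW$. Hence
\[
H(W,Z)=\tr(LW^TZ),\qquad D(W,W,W)=3\tr(LEF^TF)=-3H(W,FE).
\]
Since $\|FE\|\le1/2$, we get $\theta\le3/2$. As $R=1$
\cite[Proposition 1]{BT}, we have $\Lambda\le2$ for all $k<n$.
\end{example}

\subsection{Convergence to a global minimum}

Assume that proximal terms can be added within the family:
\begin{itemize}
\item[(R3)] for all $a\in\A$ and $x\in\Omega_a$ there is an analytic
function $q$ on $S$ with $q(x)=0$, $q>0$ elsewhere and $\Hess q(x)\succ0$,
such that for each $s\ge0$ the function $f_a+sq$ belongs to the family up to
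a constant.
\end{itemize}
This holds with $q=\|\cdot-x\|^2$ if the family has a free summand
\eqref{eq:iso}. It also holds for the trace ratio.

\begin{theorem}\label{thm:global}
For a regular family with \emph{(R3)} the following are equivalent:
\begin{itemize}
\item[(1)] no $f_a$ has a fold with $H\succeq0$;
\item[(2)] for all $a$, every stationary point with $H\succeq0$ is a global
minimizer.
\end{itemize}
In particular, if the tEB holds for all $a$, then for each $a$ and each
small $\gamma$ the GPA converges to a global minimizer from almost every
$x_0\in S$.
\end{theorem}

The proof is in section~\ref{sec:pf-global}. A fold is not a local
minimizer. So if, throughout such a family, the second order necessary
condition is sufficient for a local minimum, then it is sufficient for a
global one.

\section{Appendix: proofs}

\subsection{Proof of Lemma~\ref{lem:gpa}}\label{sec:pf-gpa}

The projection $P_S$ is analytic near $S$, so $\Psi$ tends to the identity
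in $C^1(S)$ as $\gamma\to0$. Split $-\gamma f_a'(x)$ into its normal part
$\nu$ and its tangent part $\tau=-\gamma\grad f_a(x)$. We have
$P_S(x+\nu)=x$, and $P_S'=P_{T_x}+O(\gamma)$ on the segment
$[x+\nu,x+\nu+\tau]$. Hence $\Psi(x)-x=\tau+O(\gamma\|\tau\|)$. Together
with
\[
f_a(y)-f_a(x)=(\grad f_a(x),y-x)+O(\|y-x\|^2),\qquad y\in S,
\]
this gives \eqref{eq:descent}. For $x\in\Omega_a$ define a symmetric
operator $B$ on $T_x$ by $(Bw,w)=(\mathrm{II}(w,w),f_a'(x))$. Then
$H=P_{T_x}f_a''(x)|_{T_x}+B$ and $P_S'(x+\nu)=(I+\gamma B)^{-1}P_{T_x}$.
Therefore
\[
\Psi'(x)=I-\gamma(I+\gamma B)^{-1}H,
\]
and the last assertions follow from the law of inertia.\qed

\subsection{Two lemmas on folds}\label{sec:pf-folds}

In this section $G(e,x)$ is an analytic family with data $e$, defined near
$(e_0,x_0)$, and $x_0$ is stationary for $G(e_0,\cdot)$.

We shall repeatedly use the Lyapunov--Schmidt \emph{reduction}. Let
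$x=(u,z)$ be coordinates in which $G''_{zz}(e_0,x_0)$ is invertible. The
equation $G'_z=0$ has an analytic solution $z(e,u)$. Put
$h(e,u)=G(e,u,z(e,u))$. By the Morse lemma with parameters,
\begin{equation}\label{eq:split}
G=h(e,u)+\sum_i\pm\zeta_i^2
\end{equation}
in coordinates $(u,\zeta)$ that depend analytically on $e$. So the
stationary points of $h(e,\cdot)$ and $G(e,\cdot)$ correspond, with equal
values and nullities, and folds correspond to folds. Moreover,
$h'_e(e,u)=G'_e(e,u,z(e,u))$ is a restriction of $G'_e$ to a submanifold.
Hence $h$ inherits regularity from $G$.

\begin{lemma}\label{lem:stable}
Let $x_0$ be a fold of $G(e_0,\cdot)$, and let $G$ be regular at
$(e_0,x_0)$. Then every family that is sufficiently $C^4$-close to $G$ on a
given neighborhood of $(e_0,x_0)$ has a fold in that neighborhood. The data
for which $G$ has a fold contain an analytic hypersurface.
\end{lemma}

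\begin{proof}
Work in coordinates. Let $\lambda(e,x)$ be the simple eigenvalue of
$G''_{xx}$ near zero, and let $v$ be a unit kernel vector at $(e_0,x_0)$.
Consider the map $F=(G'_x,\lambda)$. Its derivative in $e$ is onto: (R1)
gives the first component, and the direction from (R2) is sent to $(0,c)$
with $c>0$. So the zero of $F$ persists under small perturbations. Nearby
zeros are folds, because the remaining conditions are open.

The derivative of $F$ in $x$ is $w\mapsto(G''_{xx}w,\,G'''_{xxx}(v,v,w))$,
which is injective at a fold. Hence the manifold $F^{-1}(0)$, of dimension
$N-1$, projects to the data space by an immersion.
\end{proof}

\begin{lemma}\label{lem:MB}
Let $G$ be regular at $(e_0,x_0)$ and have no folds near this point. Then
$G(e_0,\cdot)=\mathrm{const}+\sum\pm\zeta_i^2$ in some analytic coordinates
$(u,\zeta)$ near $x_0$. In particular, this function is Morse--Bott near
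$x_0$.
\end{lemma}

\begin{proof}
Reduce to the kernel of the Hessian, $u\in\R^m$, with $x_0$ at the origin.
By \eqref{eq:split} we must show that $h(e_0,\cdot)$ is constant. If it is
not, then
\[
h(e_0,u)=h(e_0,0)+P(u)+O(\|u\|^{r+1}),
\]
where $P\ne0$ is a homogeneous polynomial of degree $r\ge3$.

By (R1) the map $e\mapsto h'_u(e,0)$ is a submersion at $e_0$. The direction
$e_*$ from (R2) lies in the kernel of its derivative. So there is an
analytic map $e(b,s)$, $b\in\R^m$, $s\in\R$, with
\[
e(0,0)=e_0,\qquad h'_u(e(b,s),0)=b,\qquad e'_s(0,0)=e_*.
\]
After a linear change of $u$, the positive definite Hessian in (R2) is the
identity. Then
\begin{multline*}
h(e(b,s),u)-h(e(b,s),0)=(b,u)+\tfrac s2\|u\|^2+P(u)\\
+O\big((\|b\|+s^2)\|u\|^2+|s|\|u\|^3+\|u\|^{r+1}\big).
\end{multline*}
Substitute $u=tw$, $b=t^{r-1}\beta$, $s=t^{r-2}\tau$ and divide by $t^r$.
Each monomial of the remainder keeps a positive power of $t$. So, as
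$t\to+0$, we obtain families without folds that converge with all
derivatives, on compact sets, to the regular family
\[
(\beta,w)+\tfrac\tau2\|w\|^2+P(w)
\]
with data $(\beta,\tau)$. By Lemma~\ref{lem:stable} it has no folds either.

Changing the sign of this family if necessary, assume that the maximum of
$P$ on the unit sphere is $p=P(v)>0$. The optimality conditions and Euler's
identity give
\[
P'(v)=rp\,v,\qquad P''(v)v=r(r-1)p\,v,\qquad
P''(v)\preceq rp\,I\ \text{ on }v^\perp.
\]
Take $\tau=-r(r-1)p$ and $\beta=-\tau v-P'(v)$. Then $w=v$ is stationary,
the kernel of the Hessian is $\R v$, and the third derivative along $v$
equals $r(r-1)(r-2)p\ne0$. This is a fold, a contradiction.
\end{proof}

\subsection{The normal form along an arc of data}\label{sec:pf-normal}

Let $Y\subset\R^n$ be a compact connected analytic manifold without
boundary, possibly a point. Let $G(t,e,x)$ be analytic near
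$\{0\}\times\{0\}\times Y$ in $\R\times\R^N\times Y$, and put
$\varphi_t=G(t,0,\cdot)$. We call $G$ \emph{admissible} if
\begin{itemize}
\item the family $G(0,\cdot,\cdot)$ is regular at $(0,x)$ for each
stationary point $x$ of $\varphi_0$;
\item $G(t,e,\cdot)$ has no folds for small $t>0$ and small $e$.
\end{itemize}

\begin{proposition}\label{prop:normal}
For an admissible $G$ there is an integer $k\ge0$ with the following
properties.
\begin{itemize}
\item[(1)] Near each $x_0\in Y$ there are coordinates $\xi(t,x)$, analytic
near $(0,x_0)$ and with $\xi(0,x_0)=0$, such that
\begin{equation}\label{eq:normal}
\varphi_t=c(t)+\sum_{i=1}^p\pm t^{k_i}\xi_i^2+\eta\,t^{l}\xi_{p+1},
\qquad\eta\in\{0,1\},\quad0\le k_i,l\le k.
\end{equation}
If $\eta=1$, then $c(t)$ is within $O(t^l)$ of a stationary value of
$\varphi_t$.
\item[(2)] Unless all $\varphi_t$ are constant, at some $x_0$ this holds
with $\eta=0$ and with some $k_i$ equal to $k$.
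\end{itemize}
\end{proposition}

Property (2) says that a small slope anywhere on $Y$ forces an equally small
nonzero eigenvalue at a stationary point.

\begin{proof}
We use induction on $\dim Y$. If all $\varphi_t$ are constant, in particular
if $\dim Y=0$, take $k=p=\eta=0$. Assume that this is not so.

\emph{Step 1: rescaling.} Fix $x_*\in Y$ and write
$\varphi_t-\varphi_t(x_*)=t^j\psi+O(t^{j+1})$ with $\psi$ nonconstant. If
$j\ge1$, put
\[
\widetilde G(t,e,x)=t^{-j}\big(G(t,t^je,x)-\varphi_t(x_*)\big).
\]
This function is analytic, has no folds for $t>0$, and
\[
\widetilde G(0,e,\cdot)=\psi+G'_e(0,0,\cdot)e.
\]
Since $\varphi_0$ is constant, the functions $G'_e(0,0,\cdot)e$ satisfy (R1)
and (R2) at \emph{every} point of $Y$. Hence $\widetilde G$ is admissible.
The assertion for $\widetilde G$ gives the assertion for $G$, with all
exponents increased by $j$. So we may assume that $\varphi_0$ is not
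constant.

\emph{Step 2: the stationary set.} For small $e$ the stationary points of
$G(0,e,\cdot)$ are close to those of $\varphi_0$, so regularity holds at
them. By Lemma~\ref{lem:stable}, a fold among them would produce folds for
small $t>0$. Thus there are none, and $\varphi_0$ is Morse--Bott by
Lemma~\ref{lem:MB}. Its stationary set has finitely many components $Z$.
Each is a compact analytic manifold, and $\dim Z<\dim Y$.

If $x_0$ is not stationary for $\varphi_0$, take
$\xi_1=\varphi_t(x)-\varphi_t(x_0)$ as a coordinate. This gives (1) with
$p=0$, $\eta=1$ and $l=0$.

\emph{Step 3: reduction.} Fix a component $Z$. The projection $P_Z$ fibers a
neighborhood of $Z$ in $Y$ analytically. The point $u\in Z$ is a
nondegenerate stationary point of $\varphi_0$ on the fiber over $u$.
Reduction along these fibers gives a function $G_Z(t,e,u)$ that is defined
for \emph{all} $u\in Z$ and small $(t,e)$. By section~\ref{sec:pf-folds} it
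is admissible. The induction hypothesis provides an integer $k_Z$, equal to
zero if all $G_Z(t,0,\cdot)$ are constant. Put $k=\max_Zk_Z$.

Near $x_0\in Z$, formula \eqref{eq:split} reads
$\varphi_t=G_Z(t,0,u)+\sum\pm\zeta_i^2$, with at least one square.
Substituting the normal form of $G_Z(t,0,\cdot)$ gives \eqref{eq:normal}.
Stationary values of $G_Z(t,0,\cdot)$ are stationary values of $\varphi_t$,
so (1) is proved. If $k>0$, property (2) is inherited from a component with
$k_Z=k$. If $k=0$, choose in any component a point with $\eta=0$; it exists
by the induction hypothesis. The squares $\zeta_i^2$ have exponent $0$
there, which gives (2).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} and
Corollary~\ref{cor:newton}}\label{sec:pf-main}

\begin{proof}[Proof of part I]
By Lemma~\ref{lem:stable}, folds occur on a hypersurface of data. Near a
fold $x_*$ the reduction gives $f_a=f_a(x_*)+u^3+\sum\pm\zeta_i^2$. So $x_*$
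is isolated in $\Omega_a$. On the $u$-axis the gradient has order $u^2$ and
the distance to $\Omega_a$ has order $|u|$. Hence the tEB fails.

By Lemma~\ref{lem:gpa}, the only eigenvalue of $\Psi'(x_*)$ on the unit
circle is $1$. It is simple, with eigenspace $\ker H$. The center manifold
theorem gives a $C^3$ curve $y(s)$ through $y(0)=x_*$, tangent to $\ker H$,
such that $\Psi(y(s))=y(\chi(s))$ for small $s$, where $\chi(0)=0$ and
$\chi'(0)=1$. Orient it so that $(f_a\circ y)'''(0)>0$. Then $f_a\circ y$
increases near $0$, and \eqref{eq:descent} gives $0<\chi(s)<s$ for small
$s>0$. The iterates $s_{k+1}=\chi(s_k)$ therefore tend to $0$ with
$s_{k+1}/s_k\to1$.
\end{proof}

In part II we use the following properties of globally subanalytic sets
\cite{BM,DM}. The class contains the graphs of analytic functions on compact
semianalytic sets and is closed under first order definitions. Finite sets
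in a subanalytic family have bounded cardinality. If all nonempty fibers of
a map have dimension at least one, the map lowers dimension. Each point of
the closure of a set is the initial point of an analytic arc that lies in
the set for small $t>0$ (curve selection).

\begin{proof}[Proof of part II]
All $f_a$ are Morse--Bott by Lemma~\ref{lem:MB}. In particular, $\gap(a)>0$
and $f_a(\Omega_a)$ is finite.

By (R1) the pairs $(a,x)$ with $x\in\Omega_a$ form an $N$-dimensional
manifold. By (R2) each pair lies on a curve in this manifold along which $x$
is fixed and $H$ has positive definite derivative. So the pairs with
singular $H$ form an analytic set of dimension at most $N-1$. Its nonempty
fibers over $\A$ have positive dimension by the Morse--Bott property. Hence
the degenerate data have dimension at most $N-2$.

\emph{(a)} Covering $K$ by finitely many balls, we may assume here that $K$
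is a closed ball. Let $\Phi(a)\in[0,\infty]$ be the least $M$ for which
\eqref{eq:eb} and \eqref{eq:pl} hold, together with
\begin{equation}\label{eq:third}
|D(v,v,z)|\le M\big(\|Hv\|\,\|z\|+\|Hz\|\big),\qquad
x\in\Omega_a,\quad v,z\in T_x,\quad\|v\|=1.
\end{equation}
The graph of $1/(1+\Phi)$ over $K$ is globally subanalytic. If
$\sup_K\Phi=\infty$, curve selection gives an analytic arc $a(t)$, possibly
constant, such that $a(t)\in K$ for $t\ge0$ and $\Phi(a(t))\to\infty$ as
$t\to+0$. So it suffices to bound $\Phi$ along an arc.

The function $G(t,e,x)=f_{a(t)+e}(x)$ is admissible on $S$. If all
$\varphi_t=f_{a(t)}|_S$ are constant, then $\Phi(a(t))=0$. Otherwise cover
$S$ by finitely many neighborhoods, each compactly contained in a coordinate
cube from Proposition~\ref{prop:normal}. For small $t$ the coordinate maps
and their inverses are uniformly bounded in $C^2$. Below, $\lesssim$ denotes
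inequality up to a factor independent of $x$ and of small $t>0$.

At the point $\xi=0$ of the chart from (2), the Hessian is congruent to
$\operatorname{diag}(\pm2t^{k_i},0)$ by a bounded matrix with bounded
inverse. Such a congruence changes singular values by bounded factors. Hence
\begin{equation}\label{eq:gapk}
\gap(a(t))\lesssim t^k.
\end{equation}
In each chart
\[
\sum_it^{2k_i}\xi_i^2+\eta t^{2l}\lesssim\|\grad\varphi_t(x)\|^2.
\]
If $\eta=0$, the points with $\xi_1=\dots=\xi_p=0$ are stationary, so
$\rho(x,\Omega_{a(t)})\lesssim\|(\xi_1,\dots,\xi_p)\|$. If $\eta=1$, we use
$\rho(x,\Omega_{a(t)})\le\diam S$. Since $k_i,l\le k$, in both cases
\[
t^k\rho(x,\Omega_{a(t)})\lesssim\|\grad\varphi_t(x)\|.
\]
The number $c(t)$ is a stationary value if $\eta=0$, and is within $O(t^l)$
of one if $\eta=1$. Therefore
\[
t^k\rho\big(\varphi_t(x),\varphi_t(\Omega_{a(t)})\big)
\lesssim\sum_it^{k+k_i}\xi_i^2+\eta t^{k+l}
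\lesssim\|\grad\varphi_t(x)\|^2.
\]
With \eqref{eq:gapk} this proves \eqref{eq:eb} and \eqref{eq:pl} along the
arc.

Stationary points occur only in charts with $\eta=0$, where $\varphi_t$ is
quadratic in $\xi$. Geodesics satisfy $\ddot\xi=-\Gamma(\dot\xi,\dot\xi)$
with bounded Christoffel symbols $\Gamma$. So at a stationary point
$D(w,w,w)=-3H(w,\Gamma(w,w))$. By polarization,
\[
D(v,v,z)=-H(z,\Gamma(v,v))-2H(v,\Gamma(v,z)),
\]
which proves \eqref{eq:third} along the arc. Thus $\Phi\le M_0$ on $K$ for
some $M_0>0$.

\emph{(b)} Let $J$ bound the number of stationary values of $f_a$, and let
$\Delta$ bound its oscillation on $S$, for all $a\in K$. Put
\[
\kappa=\gap(a)/M_0,\qquad
\omega(y)=\varepsilon^2+\kappa\,\rho(y,f_a(\Omega_a)),\qquad y_k=f_a(x_k).
\]
The number $\kappa$ is bounded above on $K$, so we may assume
$\gamma_0\kappa\le4$. Suppose that $\|\grad f_a(x_k)\|>\varepsilon$. Then
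$\|\grad f_a(x_k)\|^2\ge\omega(y_k)/2$ by \eqref{eq:pl}, and
\eqref{eq:descent} gives $y_{k+1}\le y_k-\gamma\omega(y_k)/4$. The function
$\omega$ is $\kappa$-Lipschitz, so $\omega\le2\omega(y_k)$ on
$[y_k-\gamma\omega(y_k)/4,\,y_k]$. Hence
\[
\int_{y_{k+1}}^{y_k}\frac{dy}{\omega(y)}\ge\frac\gamma8,
\qquad\text{while}\qquad
\int_{\min f_a}^{\max f_a}\frac{dy}{\omega(y)}
\le\frac{2J}{\kappa}\ln\Big(1+\frac{\kappa\Delta}{\varepsilon^2}\Big).
\]
Since $y_k$ does not increase, \eqref{eq:steps} follows. Integrating it over
$\varepsilon$ from $0$ to $\max_S\|\grad f_a\|$ gives
$\sum_k\|\grad f_a(x_k)\|<\infty$. By \eqref{eq:descent} the sequence $x_k$
converges to a stationary point.

\emph{(c)} Consider the segment $a+te$, $e=a'-a$. Near a nondegenerate point
of it, the stationary set consists of finitely many analytic branches $x(t)$
with
\begin{equation}\label{eq:branch}
H\dot x=-\grad\dot f_e(x).
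\end{equation}
In a parallel frame along a branch, $H$ is an analytic symmetric matrix. By
Rellich's theorem \cite[Ch.~II, \S6]{Kato} it has analytic eigenvalues
$\lambda$ and unit eigenvectors $v$, and
\begin{equation}\label{eq:lambda}
\dot\lambda=\Hess\dot f_e(v,v)+D(v,v,\dot x).
\end{equation}
If $|\lambda|=\sigma$, then $\|Hv\|\,\|\dot x\|\le\|H\dot x\|$. So
\eqref{eq:third} and \eqref{eq:branch} give $|\dot\lambda|\le M\|e\|$ with
$M$ depending only on $K$. Thus $\sigma(a+te)$ is locally $M\|e\|$-Lipschitz
in $t$ wherever it is positive.

It remains to show that $\sigma(a)\to0$ as $a\to a_0$ when $\sigma(a_0)=0$.
The set $\Omega_{a_0}$ has a component $Z$ of positive dimension. Reduce the
family along $Z$ as in Step 3. The reduced function attains its minimum on
$Z$. This gives stationary points of $f_a$ that approach $Z$ as $a\to a_0$,
and their Hessians have an eigenvalue tending to zero.
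\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:newton}]
Let $Hv=\beta v$, $\|v\|=1$, at a stationary point. For a suitable variation
$w$ of the multipliers, the Hessian of the Lagrange function sends $[v,w]$
to $[\beta v,0]$. Hence $1\le\sigma_0|\beta|$, that is,
$\gap(a)\ge1/\sigma_0$. Now apply \eqref{eq:eb} and \eqref{eq:steps}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:explicit}}\label{sec:pf-explicit}

If $\theta(S)<\infty$, there are no folds, and the tEB holds by
Theorem~\ref{thm:main}. Conversely, if the tEB always holds, we are in case
II. Then \eqref{eq:third} gives \eqref{eq:theta} for $\|a\|\le1$, and hence
for all $a$ by homogeneity.

Put $\theta=\theta(S)$ and repeat the proof of (c) with $\dot f_e=(e,\cdot)$.
The first term in \eqref{eq:lambda} is $(\mathrm{II}(v,v),e)$, of modulus at
most $\|e\|/R$. Along a unit speed geodesic from $x$ the function
$q=\frac12\|\cdot-x\|^2$ equals $s^2/2+O(s^4)$. So $f_a-\lambda q$ has
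Hessian $H-\lambda I$ and third derivative $D$ at $x$. Up to a constant it
has the form \eqref{eq:iso}, and therefore
\[
|D(w,w,w)|\le\theta\|w\|^2\|(H-\lambda I)w\|.
\]
Taking $w=v$ gives $D(v,v,v)=0$. Taking $w=v+s\dot x$ and letting $s\to0$
gives, for $|\lambda|=\sigma$,
\[
3|D(v,v,\dot x)|\le\theta\|(H-\lambda I)\dot x\|
\le2\theta\|H\dot x\|\le2\theta\|e\|.
\]
Hence $|\dot\lambda|\le\Lambda\|e\|$, and $\sigma$ is $\Lambda$-Lipschitz in
$b$.

Fix $x\in S$ and put $p=\grad f_a(x)$, $\sigma=\sigma(a)$. If
$\Lambda\|p\|\ge\sigma$, the first inequality in \eqref{eq:explicit} is
obvious. Otherwise consider the functions $f_a-t(p,\cdot)$, $0\le t\le1$. At
their stationary points all Hessian eigenvalues have modulus at least
$\sigma-t\Lambda\|p\|>0$. The point $x$ is stationary for $t=1$, and its
branch extends to $t=0$, where it ends in $\Omega_a$. By \eqref{eq:branch},
\[
\rho(x,\Omega_a)\le\int_0^1\frac{\|p\|\,dt}{\sigma-t\Lambda\|p\|}
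=-\frac1\Lambda\ln\Big(1-\frac{\Lambda\|p\|}{\sigma}\Big).
\]
This is the first inequality. The second follows from $e^s\ge1+s$.\qed

\subsection{Proof of Theorem~\ref{thm:global}}\label{sec:pf-global}

A fold is not a minimizer, so (2) implies (1). Assume (1), and suppose that
some stationary point with $H\succeq0$ is not a global minimizer. Adding a
small multiple of the function from (R3), we make it a nondegenerate local
minimizer that is still not global. Nondegenerate data are dense by (R1) and
Sard's theorem. So the family contains a Morse function $f$ with two local
minima.

Since $S$ is connected, two components of the sublevel sets of $f$ merge at
some level. By Morse theory there is a stationary point $x$ of index one
such that the two local components of $\{f<f(x)\}$ at $x$ lie in different
components of this set.

Take $q$ from (R3) at $x$. Relative to $\Hess q(x)$, the form $\Hess f(x)$
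has exactly one negative eigenvalue; call it $-s$. Then $\psi=f+sq$ has at
$x$ a positive semidefinite Hessian with kernel $\R v$, where
$\Hess f(v,v)<0$. A nearby fold of the family would also have a positive
semidefinite Hessian, so there is none. By Lemma~\ref{lem:MB},
\begin{equation}\label{eq:curve}
\psi=\psi(x)+\zeta_1^2+\dots+\zeta_{d-1}^2
\end{equation}
in analytic coordinates near $x$. The stationary set of $\psi$ near $x$ is
thus a curve tangent to $v$.

We claim that this curve extends to a closed loop of stationary points.
Extend $\psi$ holomorphically to a complexification of $S$ whose conjugation
has fixed set $S$. By \eqref{eq:curve}, the complex stationary set is a
smooth curve near $x$. Its irreducible component through $x$ is therefore a
complex curve, invariant under conjugation. The normalization of this
component is a Riemann surface that maps properly onto it, and conjugation
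lifts to an antiholomorphic involution. The fixed set of the involution is a
real curve without boundary. It is compact, because it is closed and lies
over $S$. It contains the unique preimage of $x$. Its component through this
preimage gives an analytic loop of stationary points of $\psi$ that passes
through $x$ exactly once.

The function $\psi$ is constant on the loop. Hence $f=f(x)-sq<f(x)$ at all
its points except $x$. The loop leaves $x$ in the directions $v$ and $-v$,
which point into the two different local components of $\{f<f(x)\}$. So it
joins them inside this set, contrary to the choice of $x$. This proves (2).

Finally, let the tEB hold for all $a$. By Theorem~\ref{thm:main} there are
no folds, so (2) holds, and the GPA converges to a stationary point. If the
limit is not a global minimizer, then $H$ has a negative eigenvalue there.
By Lemma~\ref{lem:gpa}, $\Psi'$ has an eigenvalue greater than $1$. For a
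$C^1$ local diffeomorphism of a manifold, the initial points whose orbits
converge to such fixed points form a set of measure zero
\cite[Theorem 2]{Lee}.\qed

\end{document}
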